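# Deterministic evaluation complexity of MPECs with condition number close to one

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a smooth function $f$, with $I\preceq\nabla^2f\preceq\kappa I$ and $|\nabla f(0)|\le1$, subject only to $n$ complementarity constraints on the variables. Every strongly stationary point of this problem satisfies the assumptions under which two-sided relaxation methods converge superlinearly. For $\kappa=1$, one gradient evaluation solves the problem.

We prove that for every fixed $\kappa>1$, the number of evaluations that a deterministic method needs to reach stationarity residual $\epsilon$ is $\epsilon^{-2+o(1)}$ in the worst case over $n$. The exponent is that of general smooth nonconvex minimization. The lower bound allows derivatives of every order and holds in dimension polynomial in $1/\epsilon$; the class has no common Lipschitz constant for the Hessian. We also give a method that reaches residual $2^{-k}$ with $k$ gradient evaluations when $\kappa-1\le c/\ln(2n)$, for an absolute constant $c$. For deterministic methods, this threshold for polylogarithmic complexity is sharp up to a factor $O((\ln\ln n)^3)$.

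**Key words.** mathematical programs with equilibrium constraints, strong stationarity, active-set identification, evaluation complexity, lower bounds

**AMS subject classifications.** 90C33, 90C60, 65K05

## 1. Introduction.

The feasible set of a mathematical program with equilibrium constraints (MPEC) is a union of exponentially many smooth pieces, called branches. Much of the algorithmic theory of MPECs aims to show that, under suitable regularity, this structure does no harm and the problem behaves like a nonlinear program (NLP).

We consider the MPEC

$$
\boxed{\ \text{(MPEC)}\qquad \underset{x}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\ \ \min(x_1,x_2)=0,\ }
$$

where $x=(x_1,x_2)\in\mathbb R^n\times\mathbb R^n$ and $I\preceq\nabla^2f\preceq\kappa I$. A branch is obtained by fixing one variable of each pair at zero. Lower bounds for this problem apply to any class of MPECs that contains it.

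DeMiguel, Friedlander, Nogales, and Scholtes [3] showed that near a regular solution an MPEC can be replaced by a strictly feasible, nondegenerate NLP. They obtained a superlinearly convergent interior-point method, and they needed no strict complementarity for the variables $x_1,x_2$. Their assumptions hold at every strongly stationary point of (MPEC). Their motivating example is the case $n=1$, $\kappa=1$.

The neighborhood in their theorem depends on the smallest nonzero multiplier, and the cost of reaching it is not analyzed. For convex constraints such a dependence is avoidable: gradient projection converges linearly at a rate determined by $\kappa$ alone. We ask whether any method has a comparable guarantee for (MPEC).

For deterministic methods the answer is no, even for $\kappa=1.001$. Each branch is then an almost perfectly conditioned convex problem. Yet the worst-case cost of finding a stationary point has the same exponent as if $f$ were not convex at all. A uniform linear rate does exist when $\kappa-1$ is of order $1/\ln n$, and we show that this is essentially where the transition occurs.

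### 1.1. Other work on MPECs.

Strong stationarity is studied by Scheel and Scholtes [13], and the basic relaxation scheme by Scholtes [14]. The two-sided scheme of [3] has a recent descendant in the solver of Pozharskiy et al. [12]. Nurkanović [10] proves local convergence of sequential quadratic programming with complementarity constraints without strict complementarity. Nurkanović and Leyffer [11] give a globally convergent method for B-stationary points. Kanzow and Schwartz [7] show that inexact subproblem solutions weaken the limit points of several relaxation methods. Upper complexity bounds are given by Wang, Themelis, and Patrinos [15] and by Xiao, Zhang, and Zhong [16]. These results concern particular methods.

Lower bounds of order $\epsilon^{-2}$ are due to Carmon et al. [2] for unconstrained problems and to Hamaguchi, Marumo, and Takeda [5] for convex constraints. Both use nonconvex objectives. We know of no earlier polynomial lower bound for a strongly convex objective under complementarity constraints.

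Our proof uses the resisting oracle of Nemirovski and Yudin [9] and a chain modeled on [2]. The exponential weights in section 4 are related to the random partitions of Bartal [1] and of Lee and Naor [8]. Spreading a change over many scales is the familiar logarithmic cutoff. Query lower bounds for a related discrete problem, pure equilibria of Lipschitz games, appear in [4].

The main difficulty here is that for $\kappa$ near one, most pairs are locally optimal on both of their branches. A method can therefore try to stop at any of a great many local minimizers. Sections 4 and 5 remove those that it visits, at very small cost in curvature.

Section 2 states the results and section 3 proves the upper bounds. Sections 4–6 prove the lower bound.

### 1.2. Definitions.

The Euclidean norm is $|\cdot|$. The $j$th pair of variables is $(x_{1j},x_{2j})$. The letter $C$ denotes an absolute constant that may change from line to line.

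Let $\mathcal F(n,\kappa)$ be the set of $C^\infty$ functions on $\mathbb R^{2n}$ that have a Lipschitz continuous Hessian and satisfy

$$
I\preceq\nabla^2f(x)\preceq\kappa I\quad\text{for all }x,\qquad |\nabla f(0)|\le1 .
$$

A *query* at any point $x$, feasible or not, returns $f(x)$ and the derivatives of every order at $x$. A deterministic method chooses each query, and finally its output, as an arbitrary function of the earlier answers. Interior-point, penalty, relaxation, and active-set methods all fit this model, as does the exact solution of any subproblem built from the answers.

## 2. Optimality conditions and main results.

### 2.1. Strong stationarity.

Let $\mathcal S$ be the set of $(x,z)$ such that $\min(x_1,x_2)=0$, $x_{ij}z_{ij}=0$ for all $i,j$, and $z_{1j},z_{2j}\ge0$ whenever $x_{1j}=x_{2j}=0$. With $y=x-z$, this says that each pair satisfies one of

$$
\begin{aligned}
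(x_{1j},x_{2j})&=(y_{1j},0), && y_{1j}>0,\\
(x_{1j},x_{2j})&=(0,y_{2j}), && y_{2j}>0,\\
(x_{1j},x_{2j})&=(0,0), && y_{1j},y_{2j}\le0 .
\end{aligned}
\tag{2.1}
$$

**Definition 2.1.** A point $x$ is *strongly stationary* if $(x,\nabla f(x))\in\mathcal S$. The *residual* of any point $x$ is

$$
\operatorname{res}(x)=\operatorname{dist}\big((x,\nabla f(x)),\mathcal S\big).
$$

We write $\mathcal N(n,\kappa,\epsilon)$ for the least number of queries with which a deterministic method returns a point of residual at most $\epsilon$ for every $f\in\mathcal F(n,\kappa)$.

This test is lenient: it accepts slightly infeasible points, and it accepts M-stationary points, which correspond to the closure of $\mathcal S$. Our lower bound holds for this test. Our upper bounds deliver more, namely a feasible $x$ and a $z$ with $(x,z)\in\mathcal S$ and $|z-\nabla f(x)|\le\epsilon$.

At a strongly stationary point, the linear independence condition of [3] holds because the constraint gradients are coordinate vectors. The strong second-order condition holds because $\nabla^2f\succeq I$. The weak strict complementarity condition is vacuous, since there are no ordinary bounds. Thus Assumptions 5.1–5.3 of [3] hold. Moreover, $x^T\nabla f(x)=0$ implies $|x|\le1$.

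### 2.2. Main results.

**Theorem 2.2.** *There is an absolute constant $C$ with the following property. Let $1<\kappa\le2$ and $T\ge3$, and put*

$$
\gamma=\frac{\sqrt{\ln T}}{\kappa-1},\qquad \Lambda=\exp\big(C\gamma\ln^2(2\gamma)\big).
$$

*If $n\ge T^5\Lambda$, then for every deterministic method that makes $T$ queries there is an $f\in\mathcal F(n,\kappa)$ for which the output satisfies*

$$
\operatorname{res}(x)\ge\frac1{\Lambda\sqrt T}.
$$

**Theorem 2.3.** *Let $w=5+\lceil\frac12\log_2n\rceil$ and $\kappa\le1+1/(18w)$. For every $f\in\mathcal F(n,\kappa)$, Algorithm 1 below produces, with $k$ gradient evaluations, a feasible point $x^k$ with $\operatorname{res}(x^k)\le2^{-k}$. The iterates converge to a strongly stationary point.*

**Corollary 2.4.**

(a) *For each fixed $\kappa>1$,*

$$
\sup_n\mathcal N(n,\kappa,\epsilon)=\epsilon^{-2+o(1)}\qquad(\epsilon\to0).
$$

*The lower bound holds already for $n=\lceil\epsilon^{-10}\rceil$.*

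(b) *If $\kappa\le1+1/(18w)$, then $\mathcal N(n,\kappa,1/n)\le\lceil\log_2n\rceil$. If $\kappa_n\ge1+(\ln\ln n)^3/\ln n$, then $\mathcal N(n,\kappa_n,1/n)$ grows faster than every power of $\ln n$.*

(c) *For each fixed $\kappa>1$, a deterministic method needs at least $n^{1/5-o(1)}$ queries, in the worst case over $\mathcal F(n,\kappa)$, to name a branch that contains a strongly stationary point.*

The Hessians in $\mathcal F(n,\kappa)$ have no common Lipschitz constant. None is needed for the linear rate on a single branch. Replacing $f(x)$ by $t^2f(x/t)$ preserves $\kappa$ and multiplies residuals and distances by $t$. Hence the lower bound, read as a bound on relative accuracy, also holds for starting points arbitrarily close to a solution, or for arbitrarily small Lipschitz constants of the Hessian. We do not claim both at once.

## 3. The algorithm.

### 3.1. A general upper bound.

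We first record the standard estimate for gradient projection.

**Proposition 3.1.** $\mathcal N(n,\kappa,\epsilon)\le\lceil4\kappa/\epsilon^2\rceil$.

*Proof.* Start at $x^0=0$. Let $x^{k+1}$ minimize $\nabla f(x^k)^T(x-x^k)+\kappa|x-x^k|^2$ over the feasible set, and put $v^k=x^{k+1}-x^k$. The subproblem separates over the pairs, and $z=\nabla f(x^k)+2\kappa v^k$ satisfies $(x^{k+1},z)\in\mathcal S$. Also

$$
|z-\nabla f(x^{k+1})|\le2\kappa|v^k|,\qquad f(x^{k+1})\le f(x^k)-\tfrac\kappa2|v^k|^2 .
$$

Since $f(0)-\inf f\le1/2$, the shortest of the first $T$ steps has $|v^k|^2\le1/(\kappa T)$. □

### 3.2. Branch update.

To obtain a linear rate, we make a pair increasingly reluctant to change branch. For $b\ge0$ define

$$
\theta_k(b)=\frac1{2w}\sum_{i=k-w+1}^{k+w}\min(b,2^{-i}).
$$

This function is 1-Lipschitz, satisfies $0<\theta_k(b)\le b$ for $b>0$, and obeys

$$
\theta_{k-1}(b)-\theta_k(b)=\frac{\min(b,2^{w-k})-\min(b,2^{-w-k})}{2w}.
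\tag{3.1}
$$

**Algorithm 1.** Set $x^0=0$ and assign every pair to side 1. For $k=0,1,\dots$:

1. Compute $y^k=x^k-\nabla f(x^k)$.
2. For each pair, let $a$ be the positive part of the component of $y^k$ on its assigned side, and $b$ the positive part on the other side. If $a<\theta_k(b)$, change the assigned side.
3. Let $x^{k+1}$ equal the positive part of $y^k$ on the assigned sides and zero elsewhere.

### 3.3. Convergence analysis.

*Proof of Theorem 2.3.* After step 2, every pair satisfies $a\ge\theta_k(b)$ with respect to its new side. This also holds for $k=-1$ if we put $y^{-1}=0$. In particular, $a=0$ implies $b=0$, so (2.1) gives

$$
(x^{k+1},\,x^{k+1}-y^k)\in\mathcal S.
\tag{3.2}
$$

We show by induction that $|y^k-y^{k-1}|\le2^{-k}$. This holds for $k=0$. Assume it for $k$, and let $e_j\le2^{-k}$ be the length of the $j$th pair of $y^k-y^{k-1}$.

A pair that keeps its side moves by at most $e_j$. Consider a pair that changes side. Let $a,b$ and $a',b'$ be its values at iterations $k-1$ and $k$, both relative to the old side. Then

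$$
\theta_{k-1}(b')\le a+e_j\le a'+2e_j<\theta_k(b')+2e_j .
$$

By (3.1), $\min(b',2^{w-k})\le4we_j+2^{-w-k}$. Since $2^w>4w+1$, the minimum is $b'$. The pair therefore moves by at most

$$
a+b'\le2b'+e_j\le(8w+1)e_j+2^{1-w-k}.
$$

Because $2^w\ge32\sqrt n$, it follows that $|x^{k+1}-x^k|\le9w\,2^{-k}$. The map $x\mapsto x-\nabla f(x)$ is $(\kappa-1)$-Lipschitz, so $|y^{k+1}-y^k|\le2^{-k-1}$. This completes the induction, and (3.2) gives the residual bound.

The sequences converge to limits $x^*,y^*$, with $|y^*-y^k|\le2^{-k}$. A nonzero pair of $x^*$ clearly satisfies (2.1). Suppose that pair $j$ of $x^*$ is zero and, say, $y^*_{2j}>0$. For large $k$ the assigned side must be 1, and

$$
y^k_{1j}\ge\theta_k(y^k_{2j})\ge\frac{2^{w-k-1}}{2w}>2^{-k}.
$$

Hence $x^*_{1j}=y^*_{1j}>0$, a contradiction. □

## 4. A selection scheme.

### 4.1. An example.

For one pair $\xi\in\mathbb R^2$, a *size* $p>0$, and a *bias* $\tau\ge0$, put

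$$
a=p-\frac\tau p,\qquad b=p+\frac\tau p,\qquad h(\xi,p,\tau)=-a\xi_1-b\xi_2+\frac{a^2+b^2}4 .
\tag{4.1}
$$

Minimize $\frac12|\xi|^2+h$ subject to $\min(\xi_1,\xi_2)=0$. If $p>\sqrt\tau$, there are two local minimizers, $(a,0)$ and $(0,b)$. Their values are $\tau$ and $-\tau$, *independently of $p$*. If $p<\sqrt\tau$, the first has disappeared.

Reducing $p$ thus destroys the inferior solution without changing either value. Whenever a method leaves many pairs on the inferior branch, we will reduce the size of some of them in $L$ small steps. The steps act on rapidly shrinking sets of pairs, and at any point essentially only one of them contributes curvature. This section constructs those sets, without altering the answers to earlier queries.

### 4.2. Parameters.

Throughout sections 4–6, $\eta>0$ is smaller than a suitable absolute constant. Put

$$
\begin{gathered}
Q=T+1,\qquad J=8Q,\qquad\beta=128\ln J,\qquad L=\big\lceil\eta^{-1}\sqrt\beta\,\ln(2/\eta)\big\rceil,\\
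B=L^4,\qquad N=J^4B^L,\qquad m_\ell=B^{-\ell},\qquad\lambda_\ell=\beta/m_\ell .
\end{gathered}
$$

Note that $L\ge1/\eta$ and $\beta\le\eta^2L^2$.

For vectors indexed by $\{1,\dots,N\}$, with scalar or pair entries, write

$$
\mathbb Ev=\frac1N\sum_jv_j,\qquad\|v\|_q=(\mathbb E|v_j|^q)^{1/q}.
$$

The *mass* of an index set $S$ is $\mu(S)=\#S/N$. Gradients and Hessians in sections 4–6 refer to $\|\cdot\|_2$, until the final rescaling.

Fix a nondecreasing $C^\infty$ function $\phi$ with $\phi=0$ on $(-\infty,\frac14]$, $\phi=1$ on $[\frac12,\infty)$, and $\phi'\le8$. It acts componentwise on vectors.

### 4.3. The selection maps.

**Lemma 4.1.** *There are an absolute constant $c_0\in(0,\frac14]$ and a rule that assigns to each sequence $\sigma_1,\dots,\sigma_Q\in\{0,1\}^N$ smooth maps $A_1,\dots,A_L:[0,1]^N\to[0,1]^N$ with the following properties.*

(a) *On the set $\|\chi-\sigma_t\|_1\le1/(2\lambda_\ell)$, the map $A_\ell$ depends only on $\sigma_1,\dots,\sigma_t$.*

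(b) *At each $\chi$, the vector $A_\ell(\chi)$ and its derivatives vanish outside an index set of mass at most $12m_\ell$. Moreover,*

$$
\|DA_\ell(\chi)[v]\|_\infty\le C\lambda_\ell\|v\|_1,\qquad\|D^2A_\ell(\chi)[v,v]\|_\infty\le C\lambda_\ell^2\|v\|_1^2 .
$$

(c) *Suppose that $W_t=\{j:\sigma_{tj}=0\}$ has mass at least $1/5$. Then there is a set $E\subseteq W_t$ of mass at least $m_L/16$ such that, for every $\ell$, we have $A_\ell(\chi)=1$ on $E$ whenever $\|\chi-\sigma_t\|_1\le c_0/\lambda_\ell$.*

*Proof.* At each level $\ell$, each time $t$ will issue either no packets or $J$ *packets* $P_{t,1},\dots,P_{t,J}$. These are index sets of mass $m_\ell/J$. Suppressing the level, define

$$
\psi_t(\chi)=e^{-\lambda\|\chi-\sigma_t\|_1},\qquad\Sigma_t=\sum_{s\le t}\psi_s,\qquad Y_t=\sum_{s\le t}\sum_i\Big(\frac{J\psi_s}i\Big)^2\mathbf 1_{P_{s,i}},
$$

$$
\tilde A=\sum_{t=1}^Q\big[\phi(\Sigma_t)-\phi(\Sigma_{t-1})\big]\phi(Y_t),\qquad A=\phi(\tilde A).
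\tag{4.2}
$$

The function $\|\chi-\sigma_t\|_1$ is affine on the cube, so these maps are smooth. If $\|\chi-\sigma_t\|_1\le1/(2\lambda)$, then $\Sigma_t>1/2$ and all later terms of (4.2) vanish. This gives (a), for $\tilde A$ as well as $A$, provided the packets of time $t$ depend only on $\sigma_1,\dots,\sigma_t$.

*Choice of packets.* Put

$$
E_{0,t}=W_t,\qquad E_{\ell,t}=\{j\in W_t:\tilde A_\ell(\sigma_t)_j=1\}.
$$

At time $t$, treat the levels in increasing order. Packets are issued at level $\ell$ exactly when $E=E_{\ell-1,t}$ has mass at least $m_{\ell-1}/16$. They are chosen one at a time as subsets $P\subseteq E$ satisfying

$$
\frac{\mu(P\cap S)}{\mu(P)}\le\frac{\mu(E\cap S)}{\mu(E)}+\frac1J.
\tag{4.3}
$$

Here $S$ ranges over all earlier packets of this level and the complements of $W_1,\dots,W_t$.

There are at most $J^2$ such sets, and a packet has at least $J^3$ elements. By Hoeffding's inequality for sampling without replacement [6], a random subset violates a given instance of (4.3) with probability at most $e^{-2J}$. A valid packet therefore exists, and we take the first in a fixed order. Since $B\ge16$, (4.3) shows that two packets of level $\ell$ overlap in mass at most $2m_\ell/J^2$.

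*Proof of* (b). Fix $\chi$, and let $t'$ be the last index with $\Sigma_{t'-1}<1/2$. Then $\Sigma_{t'}<3/2$, and only indices $t\le t'$ contribute to (4.2). Thus $\tilde A_j>0$ implies $Y_{t',j}>1/4$. The mass of these $j$ is at most

$$
4\,\mathbb E\min(1,Y_{t'})\le\frac{4m}J\sum_{s\le t'}\sum_{i\ge1}\min\Big(1,\frac{J^2\psi_s^2}{i^2}\Big)\le8m\Sigma_{t'}\le12m .
$$

Outside this set, $A$ and its derivatives vanish.

Differentiate once or twice in a direction $v$ with $\|v\|_1\le1/\lambda$. The derivatives of $\psi_s$ are bounded by $\psi_s$, and those of $Y_t$ by $4Y_t$. So the derivatives of $\phi(Y_t)$ are bounded by $C$. The weight in (4.2) equals

$$
\psi_t\int_0^1\phi'(\Sigma_{t-1}+s\psi_t)\,ds .
$$

It and its derivatives are bounded by $C\psi_t$, and they vanish for $t>t'$. Summing proves the derivative bounds for both $\tilde A$ and $A$.

*Proof of* (c). Put $R_\ell=m_\ell/64=2\ln J/\lambda_\ell$. We claim that

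$$
\mu(W_t)\ge\tfrac18+R_1+\dots+R_\ell\quad\Longrightarrow\quad\mu(E_{\ell,t})\ge m_\ell/16 .
\tag{4.4}
$$

This is clear for $\ell=0$. Assume it at level $\ell-1$ for all times, and evaluate level $\ell$ at $\chi=\sigma_t$.

Let $t^*\le t$ be the first index with $\Sigma_{t^*}>1/4$. The weights in (4.2) sum to one and vanish before $t^*$, and $Y_s$ increases with $s$. Hence $\tilde A_j=1$ whenever $Y_{t^*,j}\ge1$.

There are at least $J/4-Q=Q$ index pairs $(s,i)$ with $s\le t^*$ and $1\le i\le J\psi_s$. Choose $Q$ of them. Each chosen $s$ has $\psi_s\ge1/J$, so $\|\sigma_s-\sigma_t\|_1\le R_\ell$. By the induction hypothesis, time $s$ issued packets. On every chosen packet, $\tilde A=1$.

Let $s_0$ be the earliest chosen time. For each chosen $s$, the set $E_{\ell-1,s}\setminus W_{s_0}$ has mass at most $2R_\ell$. By (4.3), the fraction of a chosen packet outside $W_{s_0}$ is at most $1/(2B)+1/J\le1/8$. Finally, $\mu(W_{s_0}\setminus W_t)\le R_\ell$. Inclusion–exclusion gives

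$$
\mu(E_{\ell,t})\ge\frac78\,\frac{Qm_\ell}J-\frac{Q^2}2\,\frac{2m_\ell}{J^2}-R_\ell=\frac{5m_\ell}{64}.
$$

This proves (4.4).

If $\mu(W_t)\ge1/5$, take $E=E_{L,t}$, which has the required mass by (4.4). For $j\in E$, we show by downward induction that $\tilde A_\ell(\sigma_t)_j\ge3/4$ for every $\ell$. This holds for $\ell=L$.

If it holds for some $\ell\ge2$, then $Y_{Q,j}>1/4$ at that level. The sum has at most $QJ$ terms, so $j$ lies in a packet of some time $s$ with $\psi_s\ge J^{-2}$. Thus $\|\sigma_s-\sigma_t\|_1\le R_\ell$ and $\tilde A_{\ell-1}(\sigma_s)_j=1$. The derivative bound yields

$$
\tilde A_{\ell-1}(\sigma_t)_j\ge1-C\lambda_{\ell-1}R_\ell\ge1-C\beta/B\ge\tfrac34 .
$$

For a small enough absolute $c_0$, the same bound gives $\tilde A_\ell(\chi)_j\ge1/2$ whenever $\|\chi-\sigma_t\|_1\le c_0/\lambda_\ell$. There $A_\ell(\chi)_j=1$. □

## 5. Analysis of a single block.

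We now construct a function $G(x,\tau)$ of $N$ pairs and a bias $\tau\in[0,\bar\tau]$, where $\bar\tau=177$. Fix a sequence $\sigma_1,\dots,\sigma_Q$ and its maps $A_\ell$. All formulas extend smoothly to $\tau$ outside this interval.

### 5.1. Estimates for one pair.

With $a,b,h$ as in (4.1), let $d(\xi,p,\tau)$ be the distance from $\xi$ to $\{(a,0),(0,b)\}$. Direct differentiation gives

$$
h_\xi=-(a,b),\qquad h_p=\frac{ab-b\xi_1-a\xi_2}p,\qquad h_\tau=\frac{\xi_1-\xi_2+\tau/p}p .
$$

Thus $h_p$ vanishes at both points, while $h_\tau$ equals $1$ at $(a,0)$ and $-1$ at $(0,b)$. For $p\ge1/2$, the functions $a,b,d$ are $C$-Lipschitz in $p$. Using $|\xi_1-\xi_2|\le Cp+2d$, we also obtain

$$
\begin{gathered}
|h_p|\le Cd,\qquad|h_{\xi p}|\le C,\qquad|h_{pp}|\le C(1+d/p),\\
|h_{p\tau}|\le C(1+d),\qquad|h_{\xi\tau}|+|h_{\tau\tau}|\le C/p .
\end{gathered}
\tag{5.1}
$$

Define the *pattern* $\sigma(\xi)$ to be $1$ if $\xi_2>\max(\xi_1,1/4)$ and $0$ otherwise. With $c_1=1/80$ and $p\ge1/2$,

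$$
|\xi-(a,0)|\le c_1p\ \Rightarrow\ \sigma(\xi)=0,\qquad|\xi-(0,b)|\le c_1p\ \Rightarrow\ \sigma(\xi)=1 .
\tag{5.2}
$$

The second implication follows from $b\ge p$. For the first, either $p^2\le2\bar\tau$, and then $\xi_2\le1/4$, or $a\ge p/2$, and then $\xi_2\le\xi_1$.

To smooth $d^2$, put $\nu=\xi-(a,0)$, $\nu'=\xi-(0,b)$, and

$$
\tilde d=\frac{|\nu|^2|\nu'|^2}{|\nu|^2+|\nu'|^2}.
$$

The denominator never vanishes, and $d^2/2\le\tilde d\le d^2$. As a function of $(\nu,\nu')$, $\tilde d$ has gradient at most $Cd$ and, by homogeneity, a bounded Hessian.

### 5.2. Construction.

Put

$$
\alpha=\frac{\ln(2/\eta)}L,\qquad r_\ell=\frac{e^{-\alpha\ell}}\eta,\qquad\rho_\ell=\frac{c_1\sqrt{c_0}}2\,\frac{r_\ell}{\sqrt{\lambda_\ell}} .
$$

Then $r_0=1/\eta$, $r_L=1/2$, $\alpha\sqrt\beta\le\eta$, $\rho_1\le1$, and $\rho_{\ell+1}\le\rho_\ell/L^2$. Define

$$
\chi_\ell(x)=\phi(x_2/r_\ell),\qquad q_\ell=(r_{\ell-1}-r_\ell)A_\ell(\chi_\ell(x)),\qquad p_\ell=r_0-\sum_{i\le\ell}q_i .
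$$

Every component of $p_\ell$ lies in $[r_\ell,r_0]$. For $0\le\ell\le L$, evaluate the following functions pair by pair at size $p_\ell(x)$ and bias $\tau$:

$$
K_\ell=\mathbb Eh,\qquad D_\ell=\mathbb E\tilde d,\qquad\Delta_\ell=\|d\|_2,\qquad y^\ell=(a,b).
$$

Since $r_{\ell-1}-r_\ell\le2\alpha r_\ell$, Lemma 4.1(b) gives, everywhere,

$$
\|q_\ell\|_2\le C\eta\rho_\ell,\qquad|\Delta_\ell-\Delta_{\ell-1}|\le\rho_\ell/8 .
\tag{5.3}
$$

Finally, put

$$
\zeta_\ell=1-\phi(D_{\ell-1}/\rho_\ell^2),\qquad H=\sum_{\ell=1}^L\zeta_\ell\,(K_\ell-K_{\ell-1}),
$$

$$
G^0(x)=\tfrac12\|x\|_2^2+K_0(x,0),\qquad\omega(x)=1-\phi\big(\eta^2\|x\|_2^2/100\big),
$$

$$
G(x,\tau)=G^0(x)+\omega(x)\big[K_0(x,\tau)-K_0(x,0)\big]+\phi(\tau)H(x,\tau).
\tag{5.4}
$$

The bracket equals $\eta\tau\,\mathbb E(x_1-x_2)+\eta^2\tau^2/2$. The functions $G^0$ and $\omega$ are unchanged if the two variables of any pair are exchanged.

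The *depth* of $(x,\tau)$ is the largest $\ell\in\{1,\dots,L\}$ with $\Delta_{\ell-1}\le\rho_\ell$, or zero if there is none. At depth zero, $H$ vanishes nearby. At depth $\ell\ge1$, (5.3) and downward induction give $\Delta_{i-1}<\rho_i/2$ for $1\le i<\ell$, and $\Delta_i\le2\rho_i$ for $1\le i\le\ell$. Hence $\zeta_i=1$ nearby for $i<\ell$, and $\zeta_i=0$ nearby for $i>\ell$. Locally, therefore,

$$
K_0+H=K_{\ell-1}+\zeta_\ell\,(K_\ell-K_{\ell-1}).
\tag{5.5}
$$

### 5.3. Curvature estimates.

**Lemma 5.1.** *Suppose that $\ell\ge1$ and $\Delta_\ell\le2\rho_\ell$. For each $1\le i\le\ell$, we have $\chi_i(x)=\sigma(x)$ and $\phi'(x_2/r_i)=0$ outside an index set of mass $e_i$, where*

$$
\lambda_\ell e_\ell\le c_0,\qquad\lambda_ie_i\le c_0/L^2\quad(i<\ell).
$$

*Proof.* Measure $d$ at size $p_\ell$. If $d_j\le c_1r_i$ and $p_{\ell,j}\ge r_i$, then both assertions hold at $j$ by (5.2). The first condition fails on mass at most $4\rho_\ell^2/(c_1r_i)^2\le c_0/\lambda_\ell$.

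The second never fails for $i=\ell$. For $i<\ell$, its failure requires $q_{k,j}>0$ for some $k>i$, which happens on mass at most $24m_i/B$. Thus $\lambda_ie_i\le25\beta/B\le c_0/L^2$. □

Dots denote derivatives along a line in $(x,\tau)$ with direction $(v,\vartheta)$, where $\|v\|_2^2+\vartheta^2\le1$.

**Lemma 5.2.** *Suppose that $\ell\ge1$ and $\Delta_\ell\le2\rho_\ell$. Then, for $i\in\{\ell-1,\ell\}$,*

$$
|\ddot K_i|\le C\eta,\qquad\|\nabla_xK_i+y^i\|_2\le C\eta\Delta_i .
$$

*The function $Z=\zeta_\ell(K_\ell-K_{\ell-1})$ satisfies*

$$
|Z|\le C\eta\rho_\ell^2,\qquad|\dot Z|\le C\eta\rho_\ell,\qquad|\ddot Z|\le C\eta .
$$

*Proof.* For $k\le\ell$, Lemma 5.1 gives $\|\dot\chi_k\|_1\le C\sqrt{e_k}/r_k$. Also $\|\ddot\chi_k\|_1\le C/r_k^2$. By Lemma 4.1(b),

$$
\|\dot q_k\|_\infty\le C\alpha\lambda_k\sqrt{e_k},\qquad\|\ddot q_k\|_\infty\le C\alpha\lambda_k/r_k,
$$

and both vectors are supported on mass at most $12m_k$. Since $m_k\lambda_k=\beta$,

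$$
\|\dot q_k\|_2\le C\eta\sqrt{\lambda_ke_k},\qquad\|\ddot q_k\|_2\le C\eta/\rho_k .
$$

Now sum over $k$. We have $\sum_k\sqrt{\lambda_ke_k}\le2$, while $\sqrt{\lambda_k}$ and $1/\rho_k$ grow geometrically. For $p=p_i$ this yields

$$
\|\dot p\|_2\le C\eta,\qquad\|\dot p\|_\infty\le C\eta r_\ell/\rho_\ell,\qquad\|\ddot p\|_2\le C\eta/\rho_\ell .
\tag{5.6}
$$

Moreover, $p\ge r_\ell$, and $p=r_0$ outside mass $24/B$. Hence $\|1/p\|_2\le C\eta$. By (5.3), $\Delta_i\le3\rho_\ell$.

The chain rule gives

$$
\dot K_i=\mathbb E\big[h_\xi v+h_\tau\vartheta+h_p\dot p\big],
$$

$$
\ddot K_i=\mathbb E\big[h_p\ddot p+h_{pp}\dot p^2+2\dot p\,h_{\xi p}v+2\vartheta h_{p\tau}\dot p+2\vartheta h_{\xi\tau}v+\vartheta^2h_{\tau\tau}\big].
$$

By (5.1) and (5.6), $|\mathbb Eh_p\dot p|\le C\eta\Delta_i$, which proves the gradient bound. The first two terms of $\ddot K_i$ are bounded by

$$
C\Delta_i\|\ddot p\|_2+C\|\dot p\|_2^2+C\frac{\Delta_i}{r_\ell}\|\dot p\|_2\|\dot p\|_\infty\le C\eta .
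$$

The remaining terms are at most $C(1+\Delta_i)\|\dot p\|_2+C\|1/p\|_2\le C\eta$.

Next apply (5.1) along the segment from $p_{\ell-1}$ to $p_\ell$, and use (5.3):

$$
\begin{aligned}
|K_\ell-K_{\ell-1}|&\le C\|q_\ell\|_2(\Delta_\ell+\|q_\ell\|_2)\le C\eta\rho_\ell^2,\\
|\dot K_\ell-\dot K_{\ell-1}|&\le C\|q_\ell\|_2+C\eta(\Delta_\ell+\Delta_{\ell-1})\le C\eta\rho_\ell .
\end{aligned}
$$

It remains to differentiate the cutoff. At size $p=p_{\ell-1}$, we have $\|\dot\nu\|_2+\|\dot\nu'\|_2\le C$ and

$$
|\ddot\nu|+|\ddot\nu'|\le C\big(|\ddot p|+\dot p^2/p+|\dot p|\big).
$$

By (5.6), the right side has $\|\cdot\|_2$-norm at most $C/\rho_\ell$. The bounds on the derivatives of $\tilde d$ now give $|\dot D_{\ell-1}|\le C\rho_\ell$ and $|\ddot D_{\ell-1}|\le C$. Therefore $|\dot\zeta_\ell|\le C/\rho_\ell$ and $|\ddot\zeta_\ell|\le C/\rho_\ell^2$. The product rule completes the proof. □

### 5.4. Properties of the block.

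**Proposition 5.3.** *For $\tau\in[0,\bar\tau]$, the smooth function $G$ has the following properties.*

(a) *The Hessian of $G-\frac12\|x\|_2^2$ in $(x,\tau)$ has norm at most $C\eta$. Also $|G_\tau|\le11$ and $\|\nabla_xG-x+r_0\mathbf 1\|_2\le C\eta$.*

(b) *We have $G(x,0)=G^0(x)$ and $G_\tau(x,0)=\eta\,\omega(x)\,\mathbb E(x_1-x_2)$. Outside a bounded set of $x$, $G=G^0$.*

(c) *If $\sigma(x)=\sigma_t$, then any two sequences that share their first $t$ terms give functions $G$ that agree near $(x,\tau)$.*

(d) *Suppose that $\sigma(x)=\sigma_t$ for some $t$, that $\tau\ge1$, and that $(x,\nabla_xG)$ has $\|\cdot\|_2$-distance less than $m_L$ from $\mathcal S$. Then $G_\tau(x,\tau)\le-1/2$.*

*Proof.* Summing Lemma 5.2 over the levels up to the depth gives $|H|+|\dot H|\le C\eta$. By (5.5), also $|\ddot H|\le C\eta$.

On the support of $\omega$ we have $\|x\|_2\le\sqrt{50}/\eta$, so $\eta|\mathbb E(x_1-x_2)|\le10$. The first and second derivatives of $\omega$ are $O(\eta)$ and $O(\eta^2)$. Parts (a) and (b) now follow from (5.4), noting that $H=0$ when $\Delta_0>\rho_1$.

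For (c), let $\ell$ be the larger of the two depths of $(x,\tau)$. Terms of $H$ beyond level $\ell$ vanish nearby for both sequences. If $\ell\ge1$, apply Lemma 5.1 to a sequence that attains depth $\ell$. It gives

$$
\|\chi_i(x)-\sigma_t\|_1\le\frac1{4\lambda_i}\qquad(i\le\ell).
$$

By Lemma 4.1(a), the functions $p_0,\dots,p_\ell$ agree near $x$ for the two sequences. So do the remaining terms of $H$.

For (d), put $\varepsilon=m_L$ and note that $\varepsilon\le C\eta\rho_L$. Choose $(\hat x,\hat z)\in\mathcal S$ within distance $\varepsilon$ of $(x,\nabla_xG)$. Put $y=x-\nabla_xG$ and $\hat y=\hat x-\hat z$, so that $\|y-\hat y\|_2\le2\varepsilon$.

In each case of (2.1), the distance from a pair of $\hat x$ to $\{(a,0),(0,b)\}$ is at most the distance from the corresponding pair of $\hat y$ to $(a,b)$. In the third case this uses $\hat y_{2j}\le0<b$. Consequently,

$$
\Delta_i\le3\varepsilon+\|y-y^i\|_2\qquad(0\le i\le L).
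\tag{5.7}
$$

Also $\|\hat x\|_2\le\|\hat y\|_2$, so (a) gives $\|x\|_2<5/\eta$. Hence $G=\frac12\|x\|_2^2+K_0+H$ near $(x,\tau)$.

*The depth is $L$.* At depth zero we would have $y=y^0$, and (5.7) would give $\Delta_0\le\rho_1$, a contradiction. So the depth is some $\ell\ge1$. By (5.5) and Lemma 5.2,

$$
\|y-y^{\ell-1}\|_2\le C\eta\rho_\ell .
$$

Then (5.7) gives $\Delta_{\ell-1}<\rho_\ell/2$. Thus $\zeta_\ell=1$ nearby, and $G=\frac12\|x\|_2^2+K_\ell$ there. Lemma 5.2 and (5.7) now give $\Delta_\ell\le3\varepsilon+C\eta\Delta_\ell$, so $\Delta_\ell\le6\varepsilon$. If $\ell<L$, this is at most $\rho_{\ell+1}$, contrary to the definition of depth. Therefore $\ell=L$ and $\Delta_L\le6\varepsilon$.

*Few pairs have pattern zero.* Suppose that $\mu(W_t)\ge1/5$. Lemmas 5.1 and 4.1(c) give a set $E\subseteq W_t$ of mass at least $m_L/16$ on which $p_L=1/2$. On $E$ we therefore have $a\le-3/2$.

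For $j\in E$, either $d_j>c_1/2$, or (5.2) places pair $j$ within $c_1/2$ of $(a,0)$. In the latter case $x_{1j}\le-1$, whereas $\hat x_{1j}\ge0$. Hence

$$
\frac{m_L}{16}\le\frac{4\Delta_L^2}{c_1^2}+\|x-\hat x\|_2^2\le Cm_L^2,
$$

which is false for small $\eta$. Thus $\mu(W_t)<1/5$.

Finally, (5.1), (5.2), and the values $h_\tau=\pm1$ give $|h_\tau-(1-2\sigma_{tj})|\le Cd_j$ for each pair. Since $p_L$ does not depend on $\tau$,

$$
G_\tau=\mathbb Eh_\tau\le2\mu(W_t)-1+C\Delta_L\le-\tfrac12 .\qquad\square
$$

## 6. Proof of the lower bound.

### 6.1. Coupling the blocks.

Take $Q$ blocks $x^{[1]},\dots,x^{[Q]}$ of $N$ pairs each, with norm $\|x\|^2=\sum_k\|x^{[k]}\|_2^2$. Each block has its own pattern sequence and an *orientation* $g^k\in\{-1,1\}^N$. Let $G_k$ be the function (5.4) for that sequence, applied after exchanging the variables of the pairs with $g^k_j=-1$.

With $u_0=1$, define

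$$
\Psi(u)=\sum_{k=1}^Q\phi(u_{k-1})(u_k+11).
$$

Determine $u,\tau\in\mathbb R^Q$ from

$$
\begin{aligned}
u_k&=-\partial_\tau G_k(x^{[k]},\tau_k),\\
\tau_k&=\partial_k\Psi(u)=\phi(u_{k-1})+\phi'(u_k)(u_{k+1}+11),
\end{aligned}
\tag{6.1}
$$

where the last term is absent for $k=Q$.

On $[-11,11]^Q$, the gradient of $\Psi$ lies in $[0,\bar\tau]^Q$. Its Hessian is tridiagonal with bounded entries. By Proposition 5.3(a), equations (6.1) therefore define a map of $[0,\bar\tau]^Q$ into itself with Lipschitz constant $C\eta<1/2$. It has a unique fixed point $\tau(x)$. By the implicit function theorem, $\tau(x)$ is smooth and its derivative has norm at most $C\eta$.

Put

$$
F(x)=\sum_kG_k(x^{[k]},\tau_k)+\tau^Tu-\Psi(u).
$$

Equations (6.1) say that this expression is stationary in $(u,\tau)$. Hence

$$
\nabla_{x^{[k]}}F=\nabla_xG_k(x^{[k]},\tau_k).
\tag{6.2}
$$

It follows from Proposition 5.3(a) that

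$$
\|\nabla^2F-I\|\le C_1\eta,\qquad\|\nabla F(0)\|\le2\sqrt Q/\eta
\tag{6.3}
$$

for an absolute constant $C_1$. By Proposition 5.3(b), all derivatives of $G_k-G^0$ are bounded for $\tau\in[0,\bar\tau]$. So the third derivatives of $F$ are bounded.

### 6.2. The resisting oracle.

Fix a deterministic method, and regard its output as query number $Q=T+1$. On receiving query $x^{(t)}$, the oracle proceeds as follows.

1. It chooses $g^t$ so that
$$
\big|\partial_\tau G_t(x^{(s),[t]},0)\big|\le\tfrac18\qquad\text{for all }s\le t.
\tag{6.4}
$$
2. It gives block $t$ the patterns of $x^{(1),[t]},\dots,x^{(t),[t]}$. For each block $k<t$, it appends the pattern of $x^{(t),[k]}$. Patterns are computed after orientation.
3. It answers with the derivatives of $F$ for any completion of these choices that follows rules 1 and 2, for instance the one in which the current query is repeated.

The first step is possible. By Proposition 5.3(b), the quantity in (6.4) depends only on $g^t$ and the query. For independent random signs it has mean zero and variance at most $100/N$. Chebyshev's inequality bounds the total failure probability by $6400Q/N<1$.

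**Lemma 6.1.** *The answer at $x^{(t)}$ does not depend on the completion. For the final function $F$, every query $x$ satisfies*

$$
\operatorname{dist}\big((x,\nabla F(x)),\mathcal S\big)\ge m_L
$$

*in the norm $\|\cdot\|$.*

*Proof.* For any completion, (6.4) and Proposition 5.3(a) give $|u_k|<1/4$ near $x^{(t)}$ for all $k\ge t$. There $\tau_k=0$ for $k>t$, and $\tau_t=\phi(u_{t-1})$.

Thus, near $x^{(t)}$, the function $F$ equals the chain built from the first $t$ blocks plus $\sum_{k>t}G^0(x^{[k]})$. The latter sum is independent of all choices. By Proposition 5.3(c) and compactness of $[0,\bar\tau]$, the first $t$ block functions agree near the query for any two completions. So do the unique solutions of (6.1), and hence the functions $F$. In particular, the final function reproduces every answer.

At any query we have $u_Q<1/4$. Let $k$ be the first index with $u_k<1/2$. Then

$$
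\tau_k\ge\phi(u_{k-1})=1,\qquad\partial_\tau G_k(x^{[k]},\tau_k)>-\tfrac12 .
$$

The pattern of this block of the query belongs to its sequence. By Proposition 5.3(d) and (6.2), this block alone has distance at least $m_L$ from $\mathcal S$. □

### 6.3. Completion of the proofs.

*Proof of Theorem 2.2.* Take $\eta=c(\kappa-1)$ for a sufficiently small absolute constant $c$. Put $\Gamma=4\sqrt Q/\eta$ and

$$
f(x)=\frac{F(\Gamma\sqrt N\,x)}{(1-C_1\eta)\Gamma^2}.
$$

This rescaling is fixed in advance, so a method for $f$ is also a method for $F$. By (6.3), $f\in\mathcal F(QN,\kappa)$ in the Euclidean norm.

The set $\mathcal S$ is invariant under separate positive scalings of $x$ and $z$. In particular, multiplying $z$ by a factor at least one cannot decrease its distance from $\mathcal S$. Lemma 6.1 therefore gives

$$
\operatorname{res}(x)\ge\frac{m_L}\Gamma=\frac{\eta L^{-4L}}{4\sqrt Q}
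$$

at the output. The number of pairs is $QN=8^4Q^5L^{4L}$.

Since $\gamma\ge1/(\kappa-1)\ge1$, we have $L\le C\gamma\ln(2\gamma)$, and hence $L\ln L\le C\gamma\ln^2(2\gamma)$. This gives the stated bounds. For larger $n$, add pairs with objective $\frac12(x_{1j}^2+x_{2j}^2)$. □

*Proof of Corollary 2.4.* The classes grow with $\kappa$, so we may assume $\kappa\le2$ in the lower bounds.

For (a), the upper bound is Proposition 3.1. For fixed $\kappa$ we have $\Lambda=T^{o(1)}$. Fix $0<s<1$ and take $T=\lfloor\epsilon^{-2+s}\rfloor$. For small $\epsilon$, both $T^5\Lambda\le\epsilon^{-10}$ and $\Lambda\sqrt T<1/\epsilon$ hold. Apply Theorem 2.2 and let $s\to0$.

The first statement of (b) is Theorem 2.3. For the second, take $\kappa=1+(\ln\ln n)^3/\ln n$ and $T=\lceil(\ln n)^s\rceil$ with $s>0$ fixed. Then

$$
\ln\Lambda=O\big(\ln n/\sqrt{\ln\ln n}\big).
$$

So $T^5\Lambda\le n$ and $\Lambda\sqrt T<n$ for large $n$, and Theorem 2.2 applies.

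For (c), a strongly stationary point $x^*$ is the unique minimizer on any branch that contains it. Given that branch, gradient projection from the origin attains

$$
\operatorname{res}(x)\le(1+\kappa)|x-x^*|\le\epsilon
$$

with $O(\log(1/\epsilon))$ further queries. Choose $T=n^{1/5-o(1)}$ with $T^5\Lambda\le n$, and take $\epsilon=1/(2\Lambda\sqrt T)$. By Theorem 2.2, naming the branch takes at least $T-O(\log T)$ queries. □

## 7. Conclusions.

The regularity assumptions that make an MPEC locally equivalent to a nondegenerate NLP do not give it the complexity of a well-conditioned NLP. For every fixed condition number greater than one, gradient projection has the optimal dimension-independent exponent among deterministic methods on $\mathcal F(n,\kappa)$. Most of the cost lies in finding a correct branch. The transition to polylogarithmic complexity occurs at $\kappa-1\approx1/\ln n$, up to a factor $O((\ln\ln n)^3)$.

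The resisting oracle uses determinism, and the objectives it builds are not quadratic. We have not determined the complexity of randomized methods, or the arithmetic complexity of the quadratic case, when $\kappa$ is a constant close to one.
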